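# A sharp sample size threshold for finding a causal ordering with heavy-tailed disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of observations needed to find the causal ordering of $n$ variables in a linear acyclic model is studied. The disturbances are independent and have a common standardized distribution with $\Pr(|\xi|>x)\sim cx^{-\nu}$, $\nu>4$. All partial correlations along the ordering stay a small fixed distance from $0$ and $\pm1$. A polynomial-time method finds the ordering, with probability tending to one, from $n+(1+\varepsilon)m_*$ observations, where

$$m_*=2\Big(\frac{\nu-2}{2\nu c}\Big)^{2/\nu}n^{1-2/\nu}(\log n)^{1+2/\nu}.$$

Suppose also that the distribution dominates a multiple of a normal distribution, and that $\nu<6$, or $\nu<8$ if the skewness is zero. Then every method fails in the worst case with $n+(1-\varepsilon)m_*$ observations. Just above this threshold, the ordering can be found although the independent components cannot all be recovered.

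*Key words:* Causal ordering, independent component analysis, heavy tails, minimax lower bound, sharp threshold

## 1 Introduction

Non-normality can reveal causal directions that covariances leave open. Shimizu, Hyvärinen, Hoyer and Kano (2006) showed that independent component analysis (ICA) identifies the ordering of a linear acyclic model whose direct effects, or total effects, are all nonzero. Their simulations used $t$ disturbances with kurtoses from 2 to 6, that is, with 5 to 7 degrees of freedom. About 2500 observations were needed to order 15 variables reliably. We ask how far any method can reduce the sample size $N$ when the number of variables $n$ is large.

Existing bounds do not answer this question. The high-dimensional guarantees of Wang and Drton (2020) and the optimal rates of Oh, Han and Park (2025) concern sparse graphs. For general ICA with more than eight moments, Auddy and Yuan (2023) showed that the optimal sample size is of order $n$, while low-degree polynomial algorithms need nearly $n^2$. Successive regression (Shimizu et al., 2011) breaks down when $N<n$ (Yanashima, Kanamori and Suzuki, 2026).

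The difficulty is visible in the last two variables. To remove the unknown effects of the others, one must project their disturbances onto a space of dimension about $m=N-n$. Such projections tend to look normal (Diaconis and Freedman, 1984; Reeves, 2016), which hides the direction. Roughly speaking, a disturbance remains visible only if it exceeds $\sqrt{2n\log n/m}$. Two neighboring variables without such a disturbance cannot be ordered.

In this paper, we turn this picture into a sharp threshold. Under the assumptions of Section 3.1, every method fails in the worst case if $m\le(1-\varepsilon)m_*$ (Theorem 1), and a polynomial-time method succeeds at $m=(1+\varepsilon)m_*$ (Theorem 3). The $t$ distributions above are covered. The threshold depends only on the tail of the disturbances: neither their kurtosis nor the strength of the effects enters even the constant. At these sample sizes, no method can recover the last independent component in the worst case (Theorem 2).

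We borrow three ideas. Choosing one variable at a time and regressing it out is due to Shimizu et al. (2011). Gnecco, Meinshausen, Peters and Engelke (2021) used the fact that an extreme observation usually comes from a single disturbance to find causal orderings. The visibility level and the truncated likelihood ratio in Section 4 come from sparse signal detection (Donoho and Jin, 2004; Arias-Castro, Candès and Plan, 2011).

## 2 Brief review of probability inequalities

Limits are taken as $n\to\infty$, and $C$ denotes a constant that may change between occurrences. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. Distances between distributions are total variation distances.

If a martingale starting at zero has increments bounded by $M$ and total conditional variance at most $v$, then (Freedman, 1975)

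$$\Pr\big(\max_k|S_k|\ge y\big)\le2\exp\{-y^2/(2v+My)\}.\tag{1}$$

For independent centered $X_l$ with total variance one (Fuk and Nagaev, 1971),

$$\Pr\Big(\Big|\sum_lX_l\Big|\ge x\Big)\le\sum_l\Pr(|X_l|>y)+2\{e/(xy)\}^{x/y}.\tag{2}$$

If $\Sigma$ is a sum of independent positive semidefinite $r\times r$ matrices of norm at most $M$, and $E\Sigma\succeq vI$, then (Tropp, 2012)

$$\Pr(\Sigma\not\succeq vI/2)\le r\exp\{-v/(8M)\}.\tag{3}$$

## 3 Data model and regression residuals

### 3.1 Definition of data model

After an unknown relabeling, the variables satisfy

$$x_k=\sum_{l\le k}a_{kl}\xi_l,\qquad a_{kk}\ne0.$$

The $\xi_l$ are independent with a fixed common distribution $F$ of mean zero and variance one. We always assume

- **(F1)** $x^\nu\Pr(|\xi|>x)\to c$ for some $\nu>4$ and $c>0$.

The lower bound also uses

- **(F2)** $F=p\,\mathcal N(0,\sigma_0^2)+(1-p)F'$ for some $p,\sigma_0>0$ and some distribution $F'$;
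- **(F3)** either $\nu<6$, or $\nu<8$ and $E\xi^3=0$.

Up to sign, the partial correlation of $x_l$ and $x_k$ given $x_1,\dots,x_{l-1}$ is

$$\rho_{lk}=a_{kl}\big/\big(a_{kl}^2+\dots+a_{kk}^2\big)^{1/2}.$$

Fix $0<\delta\le3/8$. The class $\mathcal M_n(\delta)$ consists of the models, with any ordering, such that

$$|\rho_{lk}|\sqrt{1-\rho_{lk}^2}\ge\delta\qquad\text{for all }l<k.\tag{4}$$

This is a scale-free quantitative form of the assumption that all total effects are nonzero.

Define $\tau$ by

$$2cn\tau^{-\nu}=(1-2/\nu)\log n,\qquad\text{so that}\qquad m_*=2n\log n/\tau^2.\tag{5}$$

Throughout, there are $N=n+m$ independent observations, where $m=\lfloor tm_*\rfloor$ for a fixed $t>0$.

### 3.2 Regression residuals

Let $\Xi=(\xi_{il})$ be the $N\times n$ matrix of disturbances. Let $P_j$ be the projection onto the orthogonal complement of its first $j-1$ columns. Applying $P_j$ amounts to regressing out $x_1,\dots,x_{j-1}$.

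Fix $\eta>0$ with $10\eta\le1/2-2/\nu$. If $\nu<6$, also require $\eta<3/\nu-1/2$. Put

$$K=n^{2/\nu+\eta},\qquad D=n^{1/\nu+\eta},\qquad\omega=D/\sqrt n.$$

Then $D\le K\le n^{1/2-9\eta}$, $\omega\le n^{-9\eta}$ and $\omega K\le n^{1/\nu-8\eta}$. We call a projection $P$ of rank $r\ge m$ *regular* if, with $h=r/N$,

$$|P_{ii}/h-1|\le n^{-\eta},\qquad|P_{ia}|\le\omega h\quad(i\ne a).$$

In this subsection and in Section 6, we may assume $|\xi_{il}|\le CK$. Indeed, on $\{|\xi|>K\}$ replace $\xi$ by its conditional mean plus or minus its conditional standard deviation, with equal probabilities. This preserves the mean, the variance, the bound $\Pr(|\xi|>x)\le Cx^{-\nu}$, and the asymptotics (F1) at levels of order $\tau$. It changes $\Xi$ with probability $O(n^2K^{-\nu})=o(1)$.

**Lemma 1** *Let $P$ be a fixed regular projection, $\alpha$ a fixed unit vector, and $\zeta=\Xi\alpha$. For any fixed $i$ and set $J\not\ni i$, w.o.p.*

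$$\Big|\sum_{a\in J}P_{ia}\zeta_a\Big|\le hD,\qquad\big||P\zeta|^2/r-1\big|\le n^{-\eta}.$$

**Proof** The first sum has independent terms $P_{ia}\alpha_l\xi_{al}$ bounded by $Ch\omega K$. Its variance is at most $2h\le Ch^2D^2n^{-2\eta}$, so (1) gives the first claim. Next,

$$|P\zeta|^2-r=\sum_iP_{ii}(\zeta_i^2-1)+2\sum_i\zeta_i\sum_{a<i}P_{ia}\zeta_a.$$

By (1), $|\zeta_i|\le K\log^2n$ w.o.p. Since $E\zeta_i^4\le C$, capping at this level changes $E\zeta_i^2$ negligibly. The first sum then has terms bounded by $rn^{-17\eta}$ and variance at most $Cr^2/N$.

In the second sum, replace inner sums exceeding $hD$ in absolute value by zero. W.o.p. this changes nothing. Reading $\Xi$ entry by entry along the rows gives a martingale with increments at most $Cr\omega$ and conditional variance at most $4r^2\omega^2$. Apply (1) to both sums. ∎

**Lemma 2** *W.h.p., every $P_j$, $j\le n$, is regular of rank $m_j=N-j+1$.*

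**Proof** The projection $P_1=I$ is regular. Put $h_j=m_j/N$, $P=P_j$ and $y=P\xi_{\cdot j}$. Then $P_{j+1}=P-yy^T/|y|^2$, so $(P_j)_{ia}/h_j$ has increment

$$\Delta_j=\big(P_{ia}/m_j-y_iy_a/|y|^2\big)/h_{j+1}.$$

Let $\mathcal G_j$ be the event that $P_j$ is regular of rank $m_j$ and that, for all $i\ne a$,

$$|y|^2\ge m_j/2,\qquad|y_i-P_{ii}\xi_{ij}|\le h_jD,\qquad|\xi_{ij}\xi_{aj}|\le KD.$$

Given such a $P_j$, this event fails with probability $o(1/n)$. For the first two conditions use Lemma 1. For the third use Markov's inequality with a moment just below $\nu$, noting that $KD=n^{3/\nu+2\eta}$.

On $\mathcal G_j$ we have $|\Delta_j|\le CKD/N$ if $i\ne a$, and $|\Delta_j|\le CK^2/N$ if $i=a$. Conditionally on the preceding columns,

$$Ey_iy_a=P_{ia},\qquad Ey_i^4\le Ch_j^2,\qquad E(|y|^2-m_j)^2\le Cm_j.$$

The Cauchy–Schwarz inequality therefore gives

$$|E\Delta_j1_{\mathcal G_j}|\le Cm_j^{-3/2},\qquad E\Delta_j^21_{\mathcal G_j}\le Cm_j^{-2}.$$

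Thus the total drift and the square root of the total conditional variance are $O(m^{-1/2})=O(\omega n^{-\eta})$. By (1), w.o.p. all partial sums of $\Delta_j1_{\mathcal G_j}$ are bounded by $\omega$ for $i\ne a$, and by $n^{-\eta}$ for $i=a$. Induction on $j$ finishes the proof. ∎

## 4 Hiding a causal order between two variables

Let $P=UU^T$ be regular of rank $r=(1+o(1))m$, where $U$ has orthonormal columns and rows $u_i^T$. By (5), $h\tau^2=(2t+o(1))\log n$.

Let $\xi,\xi'\in\mathbb R^N$ have independent entries from $F$. Let $Q_0$ be the distribution of $U^T[\xi,\xi']$, and $Q_1$ that of $U^T[\xi,\xi']R^T$, where $R$ is a rotation of the plane. These will represent the two directions between a pair of variables.

**Lemma 3** *Assume (F1)–(F3), and fix $\beta>0$ with $t\beta^2<1$. Uniformly in $P$, the measure $\min(Q_0,Q_1)$ has mass at least*

$$n^{-(1-2/\nu)\beta^{-\nu}+o(1)}.\tag{6}$$

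**Proof** Put $x_0=\tau n^{-\eta'}$, where $\eta'>0$ will be chosen small. Call a draw from $F$ *small* if it comes from the normal part in (F2) or has absolute value at most $x_0$. Call any other draw *medium* if its absolute value is at most $\beta\tau$, and *large* otherwise.

By (5), the probability that none of the $2N$ draws is large has the form (6). We show that, given no large draw, $U^T\xi$ is within $o(1)$ of $\mathcal N(0,\sigma^2I)$, where $\sigma^2\to1$ is the variance of a small draw. Two independent such normal vectors are jointly invariant under $R$, so this proves the lemma.

Let $J$ be the set of medium draws. W.h.p. $|J|\le n^{2\nu\eta'}$. Condition on such a $J$, and take $\eta'$ small enough that $|J|h\to0$ and $|J|^2/N\to0$.

*Step 1: the small draws.* Let $\mu$ and $\kappa$ be the mean and third cumulant of a small draw. Then $|\mu|\le Cx_0^{1-\nu}$ and $|\kappa|\le C$. If $E\xi^3=0$, then $|\kappa|\le C/x_0$.

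For $0\le\theta\le1$, independently let each $\xi_i$, $i\notin J$, be a small draw with probability $\theta$ and a $\mathcal N(\mu,\sigma^2)$ draw otherwise. Let $L_\theta$ be the distribution of $Y=\sum_{i\notin J}\xi_iu_i$.

Each $\xi_i$ is conditionally $\mathcal N(M_i,V_i)$, where $(M_i,V_i)$ is $(0,\sigma_0^2)$, $(\mu,\sigma^2)$, or $(x,0)$ with $|x|\le x_0$. Given these pairs, $Y$ is normal with covariance $\Sigma=\sum_{i\notin J}V_iu_iu_i^T$. By (3), $\Sigma\succeq I/C$ w.o.p. Work on this event, and put

$$w_i=\Sigma^{-1/2}u_i,\qquad Z=\Sigma^{-1/2}\Big(Y-\sum_{i\notin J} M_iu_i\Big),\qquad T_{ik}=|w_i|^k\,\mathrm{He}_k(w_i^TZ/|w_i|),$$

where $\mathrm{He}_k$ is the monic Hermite polynomial. Different degrees are orthogonal, and $ET_{ik}T_{ak}=k!\,(w_i^Tw_a)^k$.

Changing $(M_i,V_i)$ to $(M',V')$ multiplies the density of $Y$ by $\sum_kb_kT_{ik}$, where

$$\sum_kb_kz^k=\exp\{(M'-M_i)z+(V'-V_i)z^2/2\}.$$

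This expansion converges in $L^2$ because $|V'-V_i||w_i|^2<1$.

The derivative $dL_\theta/d\theta$ is the sum over $i$ of the difference between redrawing $\xi_i$ as a small draw and redrawing it as a normal draw. Its conditional density relative to that of $Y$ is therefore $S=\sum_{i,k}c_{ik}T_{ik}$, where

$$\sum_kc_{ik}z^k=d(z)\exp(-M_iz-V_iz^2/2)$$

and $d(z)=\sum_kd_kz^k$ is the difference of the two moment generating functions.

We have $d_0=d_1=d_2=0$ and $d_3=\kappa/6$. The bounded fourth moment gives $|d_k|\le C^kx_0^{k-4}/\sqrt{k!}$ for $k\ge4$. The $k$-th coefficient of the exponential is at most $(Cx_0)^k/\sqrt{k!}$ in absolute value. Multiplying the series, $c_{ik}=0$ for $k<3$, and

$$\sqrt{k!}\,|c_{ik}|\le C^k\big(|\kappa|x_0^{k-3}+x_0^{k-4}1_{k\ge4}\big).$$

Write $\lambda_k=\sum_{i,a}|P_{ia}|^k$. Since $\|\Sigma^{-1}\|\le C$,

$$ES^2=\sum_kk!\,\Big\|\sum_ic_{ik}w_i^{\otimes k}\Big\|^2\le\sum_kC^kk!\,\Big\|\sum_ic_{ik}u_i^{\otimes k}\Big\|^2\le\sum_kC^kk!\,\lambda_k\max_ic_{ik}^2.$$

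Now $\lambda_{k+1}\le2h\lambda_k$ and $x_0^2h\to0$. Summing the geometric series gives

$$ES^2\le C(\kappa^2\lambda_3+\lambda_4).\tag{7}$$

For $k=3,4$, regularity gives $\lambda_k\le2Nh^k+(\omega h)^{k-2}Nh$. Since $h=n^{-2/\nu+o(1)}$,

$$\lambda_3\le n^{o(1)}\big(n^{1-6/\nu}+n^{1/2-3/\nu+\eta}\big),\qquad\lambda_4\le n^{o(1)}\big(n^{1-8/\nu}+n^{2\eta-4/\nu}\big).$$

Hence (7) tends to zero if $\nu<6$. If $\nu<8$ and $E\xi^3=0$, it tends to zero for small $\eta'$, because then $\kappa^2\le n^{-2/\nu+2\eta'+o(1)}$.

The exceptional covariances contribute at most $2N$ times their probability to the norm of $dL_\theta/d\theta$. Integrating over $\theta$ shows that $L_1$ is within $o(1)$ of $L_0$. The normal distribution $L_0$ is within $C(|\mu|\sqrt N+|J|h)$ of $\mathcal N(0,\sigma^2I)$, and this is $o(1)$ for small $\eta'$.

*Step 2: one medium draw.* Fix $|x|\le\beta\tau$ and add $xu_i$ to a $\mathcal N(0,\sigma^2I)$ vector, with $i$ uniform on $\{1,\dots,N\}$. The likelihood ratio is $N^{-1}\sum_i\ell_i$, where

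$$\ell_i=\exp(v_i^TZ-|v_i|^2/2),\qquad v_i=xu_i/\sigma,$$

and $Z$ is standard normal. Choose $b<1$ with $b>\beta\sqrt t$. For large $n$, $|v_i|^2\le2b^2\log n$, and $|v_i^Tv_a|\le C\omega\log n$ for $i\ne a$.

Put $\tilde\ell_i=\ell_i1\{\ell_i\le n^b\}$. Under the measure with density $\ell_i$, the variable $\log\ell_i$ is $\mathcal N(|v_i|^2/2,|v_i|^2)$. Consequently,

$$1-E\tilde\ell_i\le n^{-(1-b)^2/4},\qquad E\tilde\ell_i^2\le n^b,\qquad E\tilde\ell_i\tilde\ell_a\le e^{v_i^Tv_a}.$$

It follows that

$$E\Big(N^{-1}\sum_i\tilde\ell_i-1\Big)^2\le n^{b-1}+C\omega\log n+2n^{-(1-b)^2/4}.$$

So the addition changes the distribution by at most $n^{-c_0}$, where $c_0>0$ does not depend on $\eta'$.

*Step 3: all medium draws.* Step 1 replaces the small part by an independent $\mathcal N(0,\sigma^2I)$ vector. Given $|J|$, the medium positions can be made independent and uniform at a cost of $|J|^2/N$. Convolution does not increase distance, so Step 2 removes the medium draws one at a time at a total cost of $|J|n^{-c_0}$. This tends to zero if $2\nu\eta'<c_0$. ∎

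## 5 Hiding a causal ordering between more than two variables

### 5.1 Definition of the models

Put $q=\lfloor m/\log n\rfloor$ and $n_0=n-2q$. The first $n_0$ variables are

$$x_k=\xi_k+\sum_{l<k}2^{(k-1-l)/2}\xi_l.$$

The others form $q$ pairs, whose directions are given by bits $s_1,\dots,s_q$. Let $R$ be the rotation by $\phi\in(0,\pi/4)$ with $\sin2\phi=3/4$. For pair $b$, with disturbances $(\xi,\xi')$, put $\zeta_b=R^{s_b}(\xi,\xi')^T$. For $v=(1,0)$ and $v=(\cos\phi,\sin\phi)$, define the unit-variance variable

$$z_{bv}=3^{-(b-1)/2}\Big(v\zeta_b+\sum_{b'<b}3^{(b-1-b')/2}(1,1)\zeta_{b'}\Big).$$

The two observed variables of the pair are

$$x_{bv}=z_{bv}+\sum_{l\le n_0}g_{l,bv}\,\xi_l,\qquad g_{l,bv}\in2^{(n_0-l)/2}[1,2].$$

The two terms $v\zeta_b$ equal $(\xi,\ \xi\cos\phi+\xi'\sin\phi)$ if $s_b=0$, and $(\xi\cos\phi-\xi'\sin\phi,\ \xi)$ if $s_b=1$. Thus $s_b$ determines which variable comes first.

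All these models lie in $\mathcal M_n(\delta)$. Within a pair, the left side of (4) is $3/8$. For the other effects, consider $\rho_{lk}^2/(1-\rho_{lk}^2)=a_{kl}^2/\sum_{l'>l}a_{kl'}^2$:

- it is $1$ among the first $n_0$ variables;
- it lies in $[1/4,4]$ for the coefficients $g_{l,bv}$;
- for the two disturbances of an earlier pair, it is $1/2$ and $1$ if that pair's bit is $0$, and $7/5$ and $1/4$ otherwise.

In each case the left side of (4) is at least $2/5$.

Draw the entries of $G=(g_{l,bv})$ independently and uniformly from their intervals. The data on the pairs are $Z+\Xi_0G$, where $Z$ contains the observations of the $z_{bv}$ and $\Xi_0$ consists of the first $n_0$ columns of $\Xi$. Let $P=P_{n_0-q+1}$. By Lemma 2, it is w.h.p. regular of rank $m+3q$.

**Lemma 4** *Assume (F1) and (F2). W.h.p. over $\Xi$ and the bits, the conditional distributions of $Z+\Xi_0G$ and $PZ+\Xi_0G$ are within $o(1)$ of each other.*

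**Proof** Let $\Xi_1$ consist of the first $n_0-q$ columns of $\Xi$. For one such column $\xi$, let $\Pi$ project onto the orthogonal complement of the others. Let $\Gamma$ be the set of entries of $\xi$ drawn from the normal part of $F$.

By (1), w.o.p. $\sum_{i\in\Gamma}\Pi_{ii}\ge(p/2)\operatorname{rank}\Pi$. Given $\Pi$, $\Gamma$ and the remaining entries, $\Pi\xi$ is then normal with variance at least $p\sigma_0^2/2$ in some direction. Hence $\Pr(|\Pi\xi|\le n^{-2})=O(n^{-2})$.

The rows of the pseudoinverse $\Xi_1^+$ have lengths $1/|\Pi\xi|$, and $E\|Z\|_F^2=2qN$. So w.h.p. every entry of $\Xi_1^+Z$ is at most $n^4$ in absolute value.

Since $Z=PZ+\Xi_1\Xi_1^+Z$, replacing $Z$ by $PZ$ amounts to shifting the first $n_0-q$ rows of $G$ by these entries. The corresponding intervals have length at least $2^{q/2}$. The distance is therefore at most $n^62^{-q/2}\to0$. ∎

### 5.2 Lower bound on the sample size

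**Theorem 1** *Assume (F1)–(F3), $0<\delta\le3/8$ and $N=n+\lfloor tm_*\rfloor$ with $0<t<1$. Fix $\varepsilon>0$. For every estimator of the ordering, even one that knows $F$ and $\delta$, there are models in $\mathcal M_n(\delta)$ under which w.h.p. it inverts at least*

$$n^{(1-2/\nu)(1-t^{\nu/2})-\varepsilon}$$

*pairs of variables. In particular, its worst-case probability of finding the ordering tends to zero.*

**Proof** Let the bits be independent and fair. By Lemma 4, we may replace $Z$ by $PZ$. Condition on $G$ and on $\Xi_0$ with $P=UU^T$ regular. The data are then a function of independent matrices $Y_1,\dots,Y_q$, where $Y_b$ has distribution $Q_{s_b}$.

Fix $1<\beta<t^{-1/2}$. By Lemma 3, we can write $Q_s=\pi Q_*+(1-\pi)Q_s'$, where $Q_*$ does not depend on $s$ and $\pi$ has the form (6). Generate each $Y_b$ from this mixture. Given the mixture labels and the data, the bits of the pairs drawn from $Q_*$ are still independent and fair.

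The number of those pairs that the estimator inverts is therefore binomial with parameters $q$ and $\pi/2$. Its mean is $n^{(1-2/\nu)(1-\beta^{-\nu})+o(1)}\to\infty$. Taking $\beta$ close to $t^{-1/2}$ proves the claim on average over $G$ and the bits, and hence for some choice of them. ∎

### 5.3 The independent components

The next result holds on both sides of the threshold.

**Theorem 2** *Assume (F1), (F2), $0<\delta\le3/8$ and $N=n+\lfloor tm_*\rfloor$ with any fixed $t>0$. For every procedure that returns unit vectors $v_1,\dots,v_n\in\mathbb R^N$, there are models in $\mathcal M_n(\delta)$ under which $\max_l|v_l^T\xi_{\cdot n}|/\sqrt N\to0$ in probability.*

**Proof** Take all bits zero and apply Lemma 4. Condition on everything except $\xi=\xi_{\cdot n}$, with $P=UU^T$ regular of rank $r$. The outputs are then functions of $Y=U^T\xi$.

Fix $0<\varepsilon<\sigma_0$, and let $\Gamma$ be the set of normal draws in $\xi$. Write $\xi=\xi'+\varepsilon g$. Here, given $\Gamma$, the vector $g$ is standard normal on $\Gamma$, zero elsewhere, and independent of $\xi'$. Clipping and centering the entries of $\xi'$ gives a vector $\xi''$ with bounded independent centered entries such that $|\xi-\xi''|\le3\varepsilon\sqrt N$ w.h.p.

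By (3), w.h.p. the density of $Y$ given $(\Gamma,\xi')$ is at most $(C/\varepsilon)^r$. Also, $Y$ lies w.h.p. in the ball $|y|^2\le2r$, whose volume is at most $C^r$. For each fixed $y$, Hoeffding's inequality gives

$$\Pr\big(\max_l|v_l(y)^T\xi''|>\varepsilon\sqrt N\big)\le2ne^{-c_1N},$$

with $c_1=c_1(\varepsilon)>0$. Integrating over the ball bounds the same probability at $y=Y$ by $o(1)+2n(C/\varepsilon)^re^{-c_1N}$. This tends to zero because $r=o(N)$. Hence $\max_l|v_l^T\xi|\le4\varepsilon\sqrt N$ w.h.p. Since $\varepsilon$ is arbitrary, the claim holds on average over $G$, and so for some choice of $G$. ∎

## 6 Finding a causal ordering based on outlying residuals

### 6.1 Estimation of the ordering

Put $L=\lceil\sqrt{\log n}\,\rceil$ and $\gamma=(\log n)^{-1/5}$. Repeat the following steps until one variable remains.

1. Regress the unchosen variables on the chosen ones. For each set $S$ of at most three unchosen variables, compute the leverage $H_i(S)$. This is the $i$-th diagonal entry of the projection onto the span of their residuals.
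2. For $k\in S$, call observation $i$ *mixed* if $H_i(S)>0$ and $\gamma\le H_i(\{k\})/H_i(S)\le1-\gamma$. Record the $3L$-th largest $H_i(S)$ among the mixed observations, or zero if there are fewer than $3L$.
3. Let the score of $k$ be the largest recorded value over $S\ni k$. Choose a variable of smallest score.

The method takes $O(n^4N)$ arithmetic operations and does not use $F$, $\nu$, $c$ or $\delta$. The idea is that an outlier lies almost along the next variable in the true ordering or almost orthogonal to it. Relative to a wrong candidate, some outliers lie obliquely.

**Theorem 3** *Assume (F1), fix $\delta>0$, and let $N=n+\lfloor tm_*\rfloor$ with $t>1$. The method returns the true ordering w.h.p., uniformly over $\mathcal M_n(\delta)$.*

**Proof** It suffices to show that w.h.p., for every $j<n$, variable $j$ has strictly the smallest score when $1,\dots,j-1$ have been chosen.

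Choose $0<\varepsilon<1/5$ with $t(1-5\varepsilon)^5>1$. Put $\tau_j=\tau$ if $m_j\le4m$, and $\tau_j=\tau/2$ otherwise. In both cases,

$$h_j\tau_j^2\ge(2t-o(1))\log n.\tag{8}$$

*Step 1: there are enough outliers.* Call row $i$ an *outlier for step $j$* if $\max(|\xi_{ij}|,|\xi_{i,j+1}|)\ge(1-\varepsilon)\tau_j$. The number of these rows is binomial with mean

$$\Lambda_j=(1+o(1))(1-\varepsilon)^{-\nu}(\tau/\tau_j)^\nu(1-2/\nu)\log n.$$

It is below $6L$ with probability at most $e^{-\Lambda_j}n^{o(1)}$. Summing over $j$ gives at most

$$3m\,n^{-(1-\varepsilon)^{-\nu}(1-2/\nu)+o(1)}+n^{-7}\to0.$$

So w.h.p. every step has at least $6L$ outliers.

*Step 2: leverages.* Fix $j$ and $S$, and condition on the first $j-1$ columns of $\Xi$. By Lemma 2, we may take $P=P_j$ regular. Write $h=h_j$.

Let $\alpha_k$ be the unit vector proportional to $(a_{kl})_{l\ge j}$, and let $\mathcal E=\operatorname{span}\{\alpha_k:k\in S\}$. Let $z_i$ be the projection of $(\xi_{il})_{l\ge j}$ onto $\mathcal E$, and put

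$$w_i=(P_{ii}/h)z_i+d_i,\qquad d_i=\sum_{a\ne i}(P_{ia}/h)z_a.$$

By Lemma 1 and polarization, w.o.p. $|P\Xi\alpha|^2=(1+O(n^{-\eta}))m_j|\alpha|^2$ for all $\alpha\in\mathcal E$. Since $H_i(S)$ is the maximum of $(P\Xi\alpha)_i^2/|P\Xi\alpha|^2$ over $\mathcal E$,

$$H_i(S)=(1+O(n^{-\eta}))\frac{h^2|w_i|^2}{m_j},\qquad\frac{H_i(\{k\})}{H_i(S)}=\frac{(\alpha_k^Tw_i)^2}{|w_i|^2}+O(n^{-\eta}).\tag{9}$$

*Step 3: few rows are exceptional.* Let $e_l$ denote the coordinate vectors. Call row $i$ *exceptional* if one of the following holds:

- (a) $|d_i|\ge(1-4\varepsilon)\tau_j$;
- (b) $|z_i|\ge\gamma\tau$ and $|d_i|\ge\gamma\tau$;
- (c) $|\xi_{il}|\ge\gamma\tau$ and $|z_i-\xi_{il}e_l|\ge\gamma\tau$, for some $l\in\{j,j+1\}$ with $e_l\in\mathcal E$.

We show that w.o.p. each type has fewer than $L$ rows.

For a set $I$ of $L$ rows and $i\in I$, let $d_i^I$ be the part of $d_i$ with $a\notin I$. W.o.p. all $|z_a|\le K\log^2n$. On this event, for all $I$,

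$$|d_i-d_i^I|\le L\omega K\log^2n=o(\gamma\tau).$$

For unit vectors $v_i\in\mathcal E$, the sum $\sum_{i\in I}v_i^Td_i^I$ is linear in the independent $\xi_{al}$, with terms bounded by $CL\omega K$. Its variance is at most

$$h^{-2}\sum_{i,i'\in I}P_{ii'}v_i^Tv_{i'}=(1+o(1))L/h.$$

Choose the $v_i$ from a net of constant size such that every $d\in\mathcal E$ has $v^Td\ge(1-\varepsilon)|d|$ for some member $v$. Since $L\omega K=o(\tau/\log n)$, (1) and (8) give, uniformly for $0<x\le1$,

$$\Pr\big(|d_i^I|\ge x\tau_j\text{ for all }i\in I\big)\le C^Ln^{-t(1-\varepsilon)^3x^2L}.\tag{10}$$

For type (a), take $x=1-5\varepsilon$ and sum over at most $N^L$ sets. By the choice of $\varepsilon$, the result is $n^{-\Omega(L)}$.

For type (b), inequality (2) with $y=x/\nu$ shows that every unit linear combination of disturbances has tail at most $Cx^{-\nu}$. Hence $\Pr(|z_i|\ge\gamma\tau)\le(\log n)^C/n$. The $z_i$, $i\in I$, are independent of each other and of the $d_i^I$. Taking $x=\gamma/2$ in (10) and summing over $I$ gives $(\log n)^{CL}n^{-\Omega(\gamma^2L)}$. This suffices because $\gamma^2L\to\infty$ and $(\log n)^{CL}=n^{o(1)}$.

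For type (c), the two conditions are independent. Each row thus has this type with probability at most $(\log n)^C/n^2$, independently of the others. A union bound again gives $n^{-\Omega(L)}$.

There are only $O(n^4)$ pairs $(j,S)$. So w.h.p., for all of them, (9) holds and fewer than $3L$ rows are exceptional.

*Step 4: comparison of the scores.* First let $j\in S$, so that $\alpha_j=\pm e_j$. Consider a nonexceptional row with $|w_i|\ge(1-3\varepsilon)\tau_j$. Since (a) fails, $|z_i|\ge\gamma\tau$. Since (b) fails, $|d_i|<\gamma\tau$. Since (c) fails, $w_i$ is within $O(\gamma\tau)$ of the line through $e_j$ or of its orthogonal complement.

The ratio in (9) is then within $O(\gamma^2)$ of $0$ or $1$, so the row is not mixed. Hence

$$\operatorname{score}(j)\le(1+o(1))(1-3\varepsilon)^2h^2\tau_j^2/m_j.$$

Now let $k>j$ and take $S=\{j,j+1,k\}$, so that $e_j,e_{j+1}\in\mathcal E$. At least $3L$ outliers are nonexceptional. Each has

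$$w_i=(P_{ii}/h)\xi_{il}e_l+O(\gamma\tau)$$

for some $l\in\{j,j+1\}$, and $|w_i|\ge(1-2\varepsilon)\tau_j$. Its ratio in (9) is $(\alpha_k^Te_l)^2+O(\gamma)$. With $\rho_{kk}^2=1$,

$$(\alpha_k^Te_j)^2=\rho_{jk}^2,\qquad(\alpha_k^Te_{j+1})^2=\rho_{j+1,k}^2(1-\rho_{jk}^2).$$

By (4), both lie in $[\delta^4,1-\delta^2]$. These rows are therefore mixed, and

$$\operatorname{score}(k)\ge(1-o(1))(1-2\varepsilon)^2h^2\tau_j^2/m_j>\operatorname{score}(j).\qquad∎$$

### 6.2 Example

The standardized $t$ distribution with $4<\nu<8$ degrees of freedom satisfies (F1)–(F3), with

$$c=\frac{2\,\Gamma((\nu+1)/2)\,(\nu-2)^{\nu/2}}{\nu\sqrt\pi\,\Gamma(\nu/2)}.$$

For $\nu=6$ we have $c=20$. Since extra observations can be discarded, Theorems 1 and 3 show that the sample size required over $\mathcal M_n(\delta)$ is

$$N=n+\big((2/15)^{1/3}+o(1)\big)\,n^{2/3}(\log n)^{4/3}$$

for every fixed $0<\delta\le3/8$.

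## 7 Discussion

Under (F1)–(F3) and (4), we determined the sample size needed to find a causal ordering, including the constant in its second-order term. At that size the ordering is revealed by logarithmically many outliers per variable, while the last independent component cannot be estimated with nonvanishing correlation in the worst case. In this sense, finding the ordering is strictly easier than separating the components.

The result has limitations. Condition (4) makes late variables almost collinear with their predecessors, and the lower bound uses this. It does not apply to sparse or well-conditioned subclasses, or to the particular random coefficients simulated by Shimizu et al. (2006). The analysis is asymptotic, and we make no claim about the method for small $n$. When (F3) fails, Theorem 3 remains valid, but the cumulant terms in (7) need no longer vanish. We have not determined the threshold in that case.
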